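# Online Conformal Prediction with Conditional Coverage at Every Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for online conformal prediction whose sets are conditionally valid from the first round on. We assume only that the conditional quantiles of the scores, at levels between $1-\alpha$ and $1-\alpha+\varepsilon$, are linear in $d$ observed features with bounded coefficients. The features may depend on the past in any way, and there is no stationarity, mixing, eigenvalue, moment or density condition. With high probability, every set covers with probability at least $1-\alpha$ given the past. Over an infinite horizon, all but $\tilde O(d^2/\varepsilon^2)$ thresholds are at most the oracle threshold for level $1-\alpha+\varepsilon$, up to a numerical resolution that enters only through its logarithm. We prove that this count is optimal up to logarithmic factors. An anytime version has long-run coverage error $\tilde O(T^{-1/2})$ on adversarial data, and its conditional coverage converges almost surely on well-specified data with bounded densities. If only the target quantile is linear, almost sure convergence is impossible, but average conditional error $\tilde O(\sqrt{d/T})$ is still attainable in polynomial time.

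## 1. Introduction

Someone who acts on a confidence set today needs it to be reliable today. Most guarantees in online conformal prediction describe an average over time (Gibbs & Candès, 2021). They allow a method to undercover badly on some rounds if it compensates on others.

Areces et al. (2025) asked for more: the adversarial long-run guarantee, together with coverage *conditional on the past* for a general class of dependent processes. They showed that gradient descent on the quantile loss achieves both when the target conditional quantile is linear in the features. Their finite-sample theorem needs two further conditions. Every conditional density must be bounded above and below near the quantile, and every batch of features must have a well-conditioned covariance in expectation. The learning rate depends on these unknown constants, and the error depends on them polynomially. Their two guarantees also compete, so that the best common rate is $T^{-1/3}$.

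These conditions are hard to remove because conditional coverage has no natural scale. An error of $10^{-3}$ in the threshold is harmless on a volatile round and can destroy coverage on a quiet one. The learner sees one score per round and is never told which kind of round it was.

Our starting point is that in standard time series models, including autoregressions, the quantiles at *nearby* levels are linear too. We show that this can replace all the regularity conditions. It also supports a stronger conclusion: finite-sample conditional validity at all times simultaneously, with an optimal number of conservative rounds. We know of no earlier method, efficient or not, with such a guarantee.

The paper is organized as follows.

- Section 3 presents the algorithms, which combine a self-scaled online optimizer with confidence intervals for averages of neighboring quantiles.
- Section 4 gives long-run coverage at rate $\tilde O(T^{-1/2})$ on every sequence.
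- Section 5 contains the main result, validity at every time with $\tilde O(d^2/\varepsilon^2)$ conservative rounds in total, and the matching lower bound.
- Section 6 treats quantiles that are only approximately linear, or linear at only one level.

Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Preliminaries

At time $t$ the learner chooses a threshold $q_t$ and outputs $C_t(X_t)=\{y: s_t(X_t,y)\le q_t\}$. It then sees the score $S_t=s_t(X_t,Y_t)$ and incurs $\mathrm{err}_t=\mathbb 1\{S_t>q_t\}$. *Long-run coverage* means that on every data sequence
$$\Big|\frac1T\sum_{t=1}^T \mathrm{err}_t-\alpha\Big|=o(1).\tag{1}$$

For stochastic data, let $\{\mathcal F_t\}$ be a filtration to which the scores are adapted. The learner observes an $\mathcal F_{t-1}$-measurable feature vector $Z_t\in\mathbb R^d$, and its random seed belongs to $\mathcal F_0$. We allow $\mathcal F_{t-1}$ to contain $X_t$, in which case our guarantees are also conditional on the current covariate. Write
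$$F_t(q)=\mathbb P(S_t\le q\mid\mathcal F_{t-1}),\qquad Q_t(\tau)=\inf\{q:F_t(q)\ge\tau\}.$$
The *coverage gap* is
$$\Delta_t=\mathbb P(Y_t\in C_t(X_t)\mid \mathcal F_{t-1})-(1-\alpha)=F_t(q_t)-(1-\alpha).$$
Areces et al. seek $\Delta_t\to0$. We seek, with high probability,
$$\Delta_t\ge0\ \text{ for all }t\ge1,\qquad \Delta_t\le\varepsilon\ \text{ for all but a bounded number of }t.\tag{2}$$
The exceptional rounds cannot be confined to an initial segment, since a new feature direction may first appear at any time.

We write the quantile loss, up to a term that does not depend on $q$, as
$$\ell_\tau(q;S)=\int_0^q\big(\mathbb 1\{S\le x\}-\tau\big)\,dx .$$
It is convex and $1$-Lipschitz in $q$.

### 2.1. Definitions

Let $\Theta$ be the Euclidean unit ball and assume $\|Z_t\|\le1$. A process is *well-specified on* $I\subset(0,1)$ if for each $\tau\in I$ there is a fixed $\theta(\tau)\in\Theta$ with
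$$Q_t(\tau)=\theta(\tau)^\top Z_t\quad\text{almost surely for all }t.$$
The normalization costs nothing. If the coefficients have norm at most $R$, divide $Z_t$ by $G_t=\max\{1,\|Z_t\|\}$ and $S_t$ by $RG_t$. In particular, the original features need not be bounded.

A process is *$L$-Lipschitz*, for $L\ge1$, if every $F_t$ is $L$-Lipschitz after this normalization. We use this property only to convert a numerical resolution into coverage, and our bounds depend on $\log L$. The notation $\tilde O$ hides powers of logarithms, and $C$ denotes universal constants.

## 3. Algorithms

The following models are well-specified on every closed interval of levels in $(0,1)$, for a suitable $R$.

**Example 3.1.** *Autoregression.* Let $Z_t=(S_{t-1},\dots,S_{t-p},1)$ and $S_t=a^\top Z_t+\xi_t$ with i.i.d. innovations. Unit roots are allowed, and the law of $\xi_t$ may have atoms, gaps or infinite mean.

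**Example 3.2.** *Linear volatility.* Let $S_t=a^\top Z_t+(b^\top Z_t)\xi_t$ with $b^\top Z_t\ge0$, i.i.d. innovations and arbitrary predictable features. Then $\theta(\tau)=a+Q_\xi(\tau)b$.

**Example 3.3.** *Quantile autoregression* (Koenker & Xiao, 2006). Let $S_t=\theta(U_t)^\top Z_t$ with uniform innovations $U_t$, where $\theta(\cdot)$ is continuous and $\tau\mapsto\theta(\tau)^\top Z_t$ is nondecreasing. Here the shape of the conditional law also changes over time.

Our basic learner is exponential weights on $\Theta$, with each loss divided by the learner's own uncertainty about the current prediction. This lets it adapt to the scale of each round.

---
**Algorithm 1** Self-scaled exponential weights

**Input:** level $\tau$, learning rate $\eta\le1/16$. Initialize $\pi$ uniform on $\Theta$.

On each call, with feature $Z$ and floor $f>0$:

1. Let $\mu,\sigma$ be the mean and standard deviation of $\theta^\top Z$ for $\theta\sim\pi$. Report estimates with $|\hat\mu-\mu|\le\eta\sigma$ and $\sigma\le\hat\sigma\le2\sigma$. Set $v=\max\{\hat\sigma,f\}$.
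2. Receive a score $S$. Multiply $\pi(d\theta)$ by $\exp(-\eta\,\ell_\tau(\theta^\top Z;S)/v)$ and renormalize.
---

Without a lower bound on the density, a single quantile can be arbitrarily hard to locate. We therefore build confidence intervals for *block means* $h^{-1}\int_\tau^{\tau+h}Q_t(u)\,du$. A block mean is linear in $Z_t$ and lies between the quantiles at the two ends of its block. It also equals the difference of the minimal expected quantile losses at those ends, divided by $h$. Two learners with small excess loss thus provide a nearly unbiased observation of it, to which we can apply least squares.

Given $\varepsilon,\rho,\delta\in(0,1/2]$ with $\varepsilon<\alpha$, set
$$\Lambda=\Big\lceil c_2\log\frac d{\varepsilon\rho\delta}\Big\rceil,\qquad h=\frac{\varepsilon}{2\Lambda+3},\qquad k=\lceil400\sqrt d\,\Lambda\rceil,\qquad J=(2\Lambda+1)k,$$
$$N=\Big\lceil \frac{c_1d^2\Lambda^5}{h^2}\Big\rceil,\qquad \eta=\sqrt{\frac{d\Lambda}N},\qquad \beta^2=\frac{12c_0\sqrt{N\Lambda}}h .\tag{3}$$
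The universal constants $c_0,c_1,c_2$ are chosen, in this order, in Appendix B.2. Define levels $\tau_i=1-\alpha+ih/k$. For $1\le j\le J$, *block* $j$ is the interval $[\tau_j,\tau_{j+k}]$, and its *neighbors* are blocks $j-k$ and $j+k$.

---
**Algorithm 2** Certified quantile tracking

**Input:** $\varepsilon,\rho,\delta$. Each block $j$ stores $V_j=(\beta^2/16)I$, $b_j=0$, and its own two copies of Algorithm 1, at levels $\tau_j$ and $\tau_{j+k}$.

At time $t$:

1. For each $j$, set $m_j=Z_t^\top V_j^{-1}b_j$ and $w_j=\beta\|Z_t\|_{V_j^{-1}}$.
2. Output $q_t=\min_j(m_j+w_j)$. Call the round *certified* if $q_t\le\max_j(m_j-w_j)+\rho$.
3. The first $N$ uncertified rounds are *update rounds*. On an update round, block $j$ is *active* if both neighbors exist and $w_{j\pm k}\le2w_j$. For each active $j$:
   - Call its two learners with floor $f=w_j/\sqrt d$, obtaining $(\hat\mu,\hat\sigma)$ and $(\hat\mu',\hat\sigma')$.
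   - Give them the score $\tilde S$ obtained by clipping $S_t$ to $[q_t-4w_j,\,q_t+4w_j]$.
   - If $\max\{\hat\sigma,\hat\sigma'\}\le f$, make a *regression step*:
$$y=\frac{\ell_{\tau_j}(\hat\mu;\tilde S)-\ell_{\tau_{j+k}}(\hat\mu';\tilde S)}h,\qquad V_j\leftarrow V_j+\frac{Z_tZ_t^\top}{w_j^2},\qquad b_j\leftarrow b_j+\frac{yZ_t}{w_j^2}.$$
---

The certificate is simple. Every block mean is an acceptable threshold. If the intervals $[m_j-w_j,m_j+w_j]$ are correct, a certified $q_t$ lies above one block mean and at most $\rho$ above another. If certification fails, the intervals all overlap, and we show that this forces progress.

The last algorithm handles all accuracies at once and adds protection against adversarial data.

---
**Algorithm 3** Anytime certified tracking

**Input:** $\varepsilon_0,\delta\in(0,1/2]$ with $\varepsilon_0<\alpha$, and $L\ge1$. For $r=0,1,\dots$, start copy $r$ of Algorithm 2 at time $4^r$, with inputs $\varepsilon_r=2^{-r}\varepsilon_0$, $\rho_r=\varepsilon_r/L$ and $\delta_r=2^{-r-2}\delta$. Let $N_r$ be $4^r$ plus its value of $N$, and set
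$$H_t=N_0+\sum_{r\ge0}2\varepsilon_r\min\{t,N_{r+1}\},\qquad B_t=3H_t+3\sqrt{t\log(8t^2/\delta)}.$$

At time $t$:

1. Let $q_t^0$ be the threshold of the highest-numbered copy that certifies the round, or that of copy $0$ if none does.
2. (Guard.) Let $E_{t-1}=\sum_{s<t}(\mathrm{err}_s-\alpha)$. Output $+\infty$ if $E_{t-1}>B_t$, output $-\infty$ if $E_{t-1}<-B_t$, and otherwise output $q_t^0$.
---

**Running time.** A certified round of Algorithm 2 costs $O(Jd^2)$ arithmetic operations. On update rounds, each $\pi$ is log-concave, and its log-density is a sum of at most $N$ explicit terms with total Lipschitz constant $O(N\sqrt d/\rho)$. By Lemmas C.1 and C.2, sampling and median-of-means give all the required estimates, except with probability $\delta$, in total time $\mathrm{poly}(d,1/\varepsilon,\log(1/\rho\delta))$. The theorems are stated for accurate estimates; the sampling implementation adds at most $\delta$ to the failure probability of each run of Algorithm 2. Algorithm 3 has $O(\log t)$ such runs in progress at time $t$.

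## 4. Guarantees under adversarial data

The guard enforces (1) with no assumption on the scores.

**Theorem 4.1.** *On every data sequence and for every $T$, Algorithm 3 satisfies*
$$\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\le\frac{B_T+1}T=\tilde O\Big(\frac d{\sqrt T}+\frac{d^2}{\varepsilon_0^2T}\Big).$$

Guards of this kind are standard; see Gui et al. (2026). What matters is that on well-specified data this one, with high probability, never acts.

## 5. Guarantees under well-specification

### 5.1. Finite-sample validity

Our main theorem assumes nothing beyond well-specification.

**Theorem 5.1.** *Let the process be well-specified on $[1-\alpha,1-\alpha+\varepsilon]$. With probability at least $1-\delta$, Algorithm 2 satisfies all of the following.*

*(i) For every $t\ge1$, $q_t\ge Q_t(1-\alpha)$, and hence $\mathbb P(Y_t\in C_t(X_t)\mid\mathcal F_{t-1})\ge1-\alpha$.*

*(ii) On every certified round, $q_t\le Q_t(1-\alpha+\varepsilon)+\rho$.*

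*(iii) The total number of uncertified rounds is less than*
$$N\le C\,\frac{d^2}{\varepsilon^2}\log^7\frac d{\varepsilon\rho\delta}.$$

The bound does not involve a horizon, and the user knows at prediction time whether the round is exceptional. For an $L$-Lipschitz process, taking $\rho=\varepsilon/L$ gives $0\le\Delta_t\le2\varepsilon$ on certified rounds, which is (2).

### 5.2. Asymptotic consistency

**Theorem 5.2.** *Let the process be $L$-Lipschitz and well-specified on $[1-\alpha,1-\alpha+\varepsilon_0]$. Then Algorithm 3 satisfies $\Delta_t\to0$ almost surely. Moreover, with probability at least $1-\delta$, simultaneously for all $t,T\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\Delta_t\ge0,\qquad \#\{s:\Delta_s>\varepsilon\}\le C\frac{d^2}{\varepsilon^2}\log^7\frac{dL}{\varepsilon\delta},\qquad \sum_{s\le T}\Delta_s\le H_T=\tilde O\Big(d\sqrt T+\frac{d^2}{\varepsilon_0^2}\Big).$$

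So the long-run error and the average conditional error are both $\tilde O(T^{-1/2})$. Even for i.i.d. scores, no algorithm improves one of these exponents while keeping the other (Gui et al., 2026).

### 5.3. Lower bounds

One might expect the parametric count $d/\varepsilon^2$. Validity under arbitrary dependence costs a second factor of $d$, which must be paid even when the data turn out to be independent.

**Theorem 5.3.** *For each $\alpha$ there are $c_\alpha,C_\alpha>0$ such that the following holds for $d\ge2$ and $\varepsilon\le c_\alpha$. Let $\mathcal P$ be the class of $C_\alpha\sqrt d$-Lipschitz processes that are well-specified on $[1-\alpha,1-\alpha/2]$. Suppose a possibly randomized algorithm has $\mathbb P(\Delta_t\ge0)\ge1/2$ for each $t$ and each process in $\mathcal P$. Then for some i.i.d. process in $\mathcal P$,*
$$\mathbb E\,\#\{t:\Delta_t>\varepsilon\}\ge c_\alpha d^2/\varepsilon^2 .$$

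Some logarithmic dependence on the resolution is also necessary.

**Proposition 5.4.** *For $d=2$ and any algorithm, there is a process well-specified on $(0,1)$ for which the expected number of rounds with $q_t\notin[Q_t(1-\alpha),\,Q_t(1-\alpha+\varepsilon)+\rho]$ is at least $\frac23\lfloor\log_{100}(1/2\rho)\rfloor$.*

## 6. Guarantees under mis-specification

Algorithm 2 reads at most $N$ scores, so model error does not accumulate over time.

**Theorem 6.1.** *Let $F_t'$ be predictable distribution functions whose quantile functions $Q'_t$ are well-specified on $[1-\alpha,1-\alpha+\varepsilon]$, and let $\zeta_t=\sup_q|F_t(q)-F'_t(q)|$. Suppose that almost surely any $N$ of the $\zeta_t$ sum to at most $\sqrt N$. Then Theorem 5.1 holds with $Q_t'$ in place of $Q_t$, and with conditional coverage at least $1-\alpha-\zeta_t$ in part (i).*

This allows a permanent model error of $N^{-1/2}$, which is $\varepsilon/d$ up to logarithms. Alternatively, it allows $\lfloor\sqrt N\rfloor$ rounds with completely arbitrary conditional laws.

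Now suppose that the model is correct only at the target level, which is how Areces et al. define well-specification. Algorithm 1 alone then attains the parametric rate on average, again with no eigenvalue condition or lower bound on the density.

**Theorem 6.2.** *Let the process be $L$-Lipschitz and well-specified on $\{1-\alpha\}$, and let $T\ge2$. Run Algorithm 1 on every round with $\tau=1-\alpha$, floor $1/(LT)$ and $\eta=\min\{1/16,\sqrt{d\log(LT^2)/T}\}$, and output $q_t=\hat\mu_t$. Then*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T|\Delta_t|\Big]\le C\sqrt{\frac{d\log(LT)}T}.$$

Under this hypothesis, averaging cannot be replaced by almost sure convergence. Some further condition, such as our interval of levels, is necessary.

**Theorem 6.3.** *Let $d=1$ and $Z_t=1$. For every algorithm there are independent scores, with positive densities bounded by $1$ and a common $(1-\alpha)$-quantile in $\{-1,1\}$, such that with positive probability $\limsup_t|\Delta_t|\ge\min\{\alpha,1-\alpha\}/4$.*

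## 7. Conclusion

Linearity of the conditional quantiles on a short interval of levels suffices for conditional validity at every time, in polynomial time and under arbitrary dependence. For fixed $\alpha$, the price is $d^2/\varepsilon^2$ conservative rounds up to logarithmic factors.

Our hypotheses and those of Areces et al. are not nested: we need more levels, while they need density and eigenvalue bounds. We have not optimized the constants or the powers of logarithms, and we report no experiments. A lightweight implementation that avoids log-concave sampling and keeps the optimal count remains open.

## A. Related work

The closest work is Areces et al. (2025), which extended the i.i.d. consistency result of Angelopoulos et al. (2024) to linear quantile models with dependent data. Liang et al. (2026) study cumulative conditional error for independent data under drift. Gui et al. (2026) determine its tradeoff with long-run coverage for i.i.d. data (see also arXiv:2612.42565), and our guard is a version of their truncation. For time series, Zhai et al. (2026) bound the coverage error of split conformal prediction under dependence conditions, and Fang (2026) studies anytime calibration-conditional guarantees.

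For i.i.d. scores without features, a guarantee like (2) follows from quantile confidence sequences (Howard & Ramdas, 2022). Sign statistics give finite-sample confidence sets in quantile regression (Chernozhukov et al., 2009). The difficulty we address is to obtain bounds that are both computable and tight on all but a few rounds. Our certificates follow the "knows what it knows" framework (Li et al., 2008), in which linear *mean* regression with a known noise scale is well understood (Strehl & Littman, 2007; Abbasi-Yadkori et al., 2011). Theorem 5.2 has the uniform-PAC form of Dann et al. (2017). Lattimore (2023) showed that adaptive covariates cost an extra factor of $d$ in linear regression, and Theorem 5.3 is an instance of the same phenomenon.

Several ingredients come from earlier work. Continuous exponential weights is classical (e.g., Hazan et al., 2007), and log-concave geometry underlies cutting-plane and contextual search methods (Bertsimas & Vempala, 2004; Paes Leme et al., 2022). The variational formula for integrated quantiles is that of Rockafellar & Uryasev (2000). Barendse (2020) and X. He et al. (2023) use it to construct regression responses that are insensitive to quantile errors. Weighting least squares by the confidence width to absorb a total bias follows J. He et al. (2022). What we add is the self-scaling of the losses, the use of neighboring blocks to find the scale of each round, and the argument that a failed certificate forces progress.

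## B. Deferred proofs for Sections 4, 5, and 6

### B.1. Proof of Theorem 4.1

If $|E_{t-1}|\le B_t$, then $|E_t|\le B_t+1$. Otherwise the guard moves $E$ toward zero by less than $1$. Since $B_t\ge1$ is nondecreasing, induction gives $|E_T|\le B_T+1$.

To estimate $H_T$, use $\min\{T,N_{r+1}\}\le\sqrt{TN_{r+1}}$ for $r\le\log_2T$. Each such term contributes $\tilde O(d\sqrt T)$. The remaining terms sum to $O(1)$, and $N_0=\tilde O(d^2/\varepsilon_0^2)$. ∎

### B.2. Proof of Theorems 5.1 and 6.1

Theorem 5.1 is the case $\zeta_t=0$ of Theorem 6.1, so we prove the latter. In this subsection $Q_t$ denotes the quantile function of $F_t'$.

The quantities $N$ and $J$ are polynomial in $d$, $1/\varepsilon$ and $\Lambda$. Whatever $c_0$ and $c_1$ are, a large enough $c_2$ therefore ensures
$$2^\Lambda\ge\max\Big\{\frac8\rho,\ \frac{2N\sqrt d}\rho,\ 1+\frac{4N}{\rho^2},\ \frac{3J}\delta\Big\}.\tag{4}$$
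A large enough $c_1$ ensures $\eta\le1/16$, $\beta\ge4$ and $\beta^2\ge192\,d\Lambda/h^2$.

Let $M_{t,j}=h^{-1}\int_{\tau_j}^{\tau_{j+k}}Q_t(u)\,du$. Then $M_{t,j}=\bar\theta_j^\top Z_t$ for a fixed $\bar\theta_j\in\Theta$: take any limit point of the Riemann averages of $\theta(\cdot)$ over the block. Call round $t$ *sound* if $|M_{t,j}-m_j|\le w_j$ for all $j$. A *chain* is a residue class of indices modulo $k$, so each chain has $2\Lambda+1$ adjacent blocks.

The proof rests on four claims.

**Claim B.1.** *Suppose Algorithm 1 is called at most $N$ times, with floors at least $f_0\le1$. For any scores and any $\theta^\star\in\Theta$,*
$$\sum_t\frac{\mathbb E_{\theta\sim\pi_t}\ell_\tau(\theta^\top Z_t;S_t)-\ell_\tau(\theta^{\star\top}Z_t;S_t)}{v_t}\le\frac{d\log(N/f_0)}\eta+C\eta N+2 .$$

**Claim B.2.** *On a sound update round, every $w_j$ exceeds $\rho/2$ and every chain has an active block. If $j$ is active, then $|Q_t(\tau)-q_t|\le4w_j$ for all $\tau\in[\tau_j,\tau_{j+k}]$.*

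**Claim B.3.** *On an event $\mathcal E$ of probability at least $1-\delta$, every round is sound.*

**Claim B.4.** *On $\mathcal E$ there are fewer than $N$ update rounds.*

These imply the theorem. Every $M_{t,j}$ lies in $[Q_t(1-\alpha),Q_t(1-\alpha+\varepsilon)]$. On a sound round $q_t\ge\min_jM_{t,j}$, and if the round is certified then $q_t\le\max_jM_{t,j}+\rho$. This gives (i) and (ii). By Claim B.4 the limit on updates is never reached, so every uncertified round is an update round. This gives (iii).

**Demonstrating Claim B.1.** Write $g_t(\theta)=\ell_\tau(\theta^\top Z_t;S_t)/v_t$. The law $\pi_t$ is log-concave, and hence so is that of $\xi=(\theta^\top Z_t-\mu_t)/\sigma_t$. (If $Z_t=0$, then $g_t$ is constant.) Since $v_t\ge\sigma_t$, we have $|g_t-\mathbb E_{\pi_t}g_t|\le|\xi|+1$. The inequality $e^x\le1+x+x^2e^{|x|}$ and Lemma C.1 give
$$\log\mathbb E_{\pi_t}e^{-\eta g_t}\le-\eta\,\mathbb E_{\pi_t}g_t+C\eta^2 .$$
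The left sides sum to $\log\int e^{-\eta\sum_tg_t}\,d\pi_1$, where $\pi_1$ is uniform on $\Theta$.

For $a=f_0/N$, the set $(1-a)\theta^\star+a\Theta\subseteq\Theta$ has $\pi_1$-measure $a^d$. On this set $g_t(\theta)\le g_t(\theta^\star)+2/N$. The sum of the left sides is therefore at least $d\log a-\eta\sum_tg_t(\theta^\star)-2\eta$. Rearranging proves the claim.

**Demonstrating Claim B.2.** On any uncertified round, every interval $[m_j-w_j,m_j+w_j]$ contains $[\max_i(m_i-w_i),\,q_t]$, which is longer than $\rho$. So $w_j>\rho/2$, whether or not the round is sound. Also $w_j\le4$, because $V_j\succeq(\beta^2/16)I$.

Start at the middle block of a chain. As long as possible, move to a neighbor with more than twice the current width. By (4) there are fewer than $\Lambda$ moves. The walk thus stops at a block that has both neighbors, and this block is active.

Soundness gives $|M_{t,i}-q_t|\le2w_i$ for every $i$. For an active $j$ and $\tau$ in its block,
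$$q_t-4w_j\le M_{t,j-k}\le Q_t(\tau)\le M_{t,j+k}\le q_t+4w_j .$$

**Demonstrating Claim B.3.** We first bound the excess loss of each learner, then the regression noise, and finally the regression bias.

*Excess loss.* Fix a block $j$ and one of its learners, at level $\tau$. On a round $t$ when the block is active, write $w_t$ for its half-width. Let $G_t$ be the distribution function of a draw from $F_t'$ clipped to $[q_t-4w_t,q_t+4w_t]$. Define
$$e_t(x)=\int_{Q_t(\tau)}^x(G_t(u)-\tau)\,du,\qquad a_t=\frac{\mathbb E_{\pi_t}e_t(\theta^\top Z_t)}{v_t}.$$
The function $e_t$ is convex and $1$-Lipschitz. On a sound round, Claim B.2 shows that clipping does not change the quantiles in the block. In that case $e_t\ge0$ and $a_t\ge0$.

Outside the clipping interval, $\mathbb 1\{\tilde S\le u\}$ is predictable and equals $G_t(u)$. Hence, for predictable $x$ and $x'$:

$(\ast)$ The variable $\int_x^{x'}\mathbb 1\{\tilde S\le u\}\,du$ lies in a predictable interval of length $8w_t$. Its conditional mean is within $8w_t\zeta_t$ of $\int_x^{x'}G_t(u)\,du$.

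Let $D_t$ be the summand in Claim B.1 for the clipped score and $\theta^\star=\theta(\tau)$. Since $v_t\ge w_t/\sqrt d$, fact $(\ast)$ shows that $D_t$ has conditional range at most $8\sqrt d$ and conditional mean at least $a_t-8\sqrt d\,\zeta_t$. By Lemma C.3, with probability at least $1-e^{-\Lambda}$, all partial sums of $\mathbb E[D_t\mid\mathcal F_{t-1}]-D_t$ are at most $\sqrt{32dN\Lambda}$.

Combine this with Claim B.1 for $f_0=\rho/(2\sqrt d)$, with (4), and with $\sum\zeta_t\le\sqrt N$. For a universal $c_0\ge8$, all partial sums over the learner's calls then satisfy
$$\sum_ta_t+\eta N\le c_0\sqrt{dN\Lambda}.\tag{5}$$
This defines $c_0$.

*Noise.* On the regression steps of block $j$, put $W_t=Z_t/w_t$ and write
$$y_t/w_t=\bar\theta_j^\top W_t+r_t+\xi_t,$$
where $r_t$ is predictable and $\xi_t$ has conditional mean zero. Whether a regression step occurs is predictable. By $(\ast)$, $\xi_t$ has conditional range at most $8/h$, so it is $(4/h)$-sub-Gaussian. Since $\|W_t\|\le2/\rho$ and $\beta\ge4$, at all times
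$$\log\frac{\det V_j}{\det(\beta^2I/16)}\le d\log\Big(1+\frac{4N}{\rho^2}\Big)\le d\Lambda.\tag{6}$$
By Lemma C.4, with probability at least $1-e^{-\Lambda}$, at all times
$$\Big\|\sum_tW_t\xi_t\Big\|_{V_j^{-1}}^2\le\frac{48\,d\Lambda}{h^2}\le\frac{\beta^2}4.\tag{7}$$
Let $\mathcal E$ be the event that (5) holds for all $2J$ learners and (7) holds for all $J$ blocks. By (4), $\mathbb P(\mathcal E)\ge1-\delta$.

*Bias.* Work on $\mathcal E$, and assume inductively that all rounds before $t$ are sound. For a distribution function $G$ with quantile function $Q$, let $\lambda(\tau)=\min_q\int_0^q(G(u)-\tau)\,du$. The minimum is attained at $Q(\tau)$, so $\lambda$ is concave with supergradient $-Q(\tau)$. Consequently
$$\lambda(\tau)-\lambda(\tau+h)=\int_\tau^{\tau+h}Q(u)\,du .$$
Apply this to $G_s$ at a regression step $s<t$, using primes for the upper learner. If $\tilde S$ had law $G_s$, the mean of $y_s$ would be $M_{s,j}+(e_s(\hat\mu_s)-e_s'(\hat\mu_s'))/h$.

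Jensen's inequality gives $0\le e_s(\hat\mu_s)\le(a_s+\eta)v_s$, and likewise for the upper learner. At a regression step $v_s=v_s'=w_s/\sqrt d$. Together with $(\ast)$ and (5), this yields
$$\sum_{s<t}|r_s|\le\sum_{s<t}\Big(\frac{a_s+a_s'+2\eta}{h\sqrt d}+\frac{8\zeta_s}h\Big)\le\frac{3c_0\sqrt{N\Lambda}}h=\frac{\beta^2}4 .$$
These sums run over regression steps. We may apply (5) to them because the omitted terms $a_s,a_s'$ are nonnegative.

By the definition of $w_s$, we have $\|W_s\|_{V_j^{-1}}=1/\beta$ just before step $s$. This norm can only decrease as $V_j$ grows. At time $t$, therefore,
$$\|V_j^{-1}b_j-\bar\theta_j\|_{V_j}\le\Big\|\frac{\beta^2}{16}\bar\theta_j\Big\|_{V_j^{-1}}+\Big\|\sum_{s<t}W_s\xi_s\Big\|_{V_j^{-1}}+\frac1\beta\sum_{s<t}|r_s|\le\frac\beta4+\frac\beta2+\frac\beta4 .$$
By Cauchy–Schwarz, $|m_j-M_{t,j}|\le\beta\|Z_t\|_{V_j^{-1}}=w_j$. So round $t$ is sound, which completes the induction.

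**Demonstrating Claim B.4.** Let $\gamma=h/k$ be the spacing of the levels. Say that an active block *progresses* if it makes a regression step, or if one of its learners has $a_t\ge\gamma/32$.

A regression step multiplies $\det V_j$ by $1+\beta^{-2}$. By (6), each block makes at most $2\beta^2d\Lambda$ such steps. By (5) and $a_t\ge0$, each block therefore progresses at most
$$P=2\beta^2d\Lambda+\frac{64c_0\sqrt{dN\Lambda}}\gamma\le\frac{c'd\Lambda^{3/2}\sqrt N}h\tag{8}$$
times, where $c'$ depends only on $c_0$. We now show that at least $k/2$ blocks progress on each update round.

Fix an update round $t$. Put $x_i=Q_t(\tau_i)\in[-1,1]$ and $g_i=|x_i-q_t|+\rho$. For $1\le i\le J+k$, call level $i$ *flat* if
$$x_{i+1}-x_{i-1}>\frac{g_i}{48\sqrt d}.$$
All levels used here lie in $[1-\alpha,1-\alpha+\varepsilon]$.

Consider the measure $\nu(dx)=dx/(|x-q_t|+\rho)$, for which $\nu([-1,1])\le2\log(1+1/\rho)\le2\Lambda$. If $i$ is flat, then $[x_{i-1},x_{i+1}]$ has a subinterval of length $g_i/(48\sqrt d)$ that contains $x_i$. The density of $\nu$ on this subinterval is at least $48/(49g_i)$, so $\nu([x_{i-1},x_{i+1}])\ge1/(49\sqrt d)$. The intervals $[x_{i-1},x_{i+1}]$ cover almost every point at most twice. Hence at most $196\sqrt d\,\Lambda\le k/2$ levels are flat, and at least $k/2$ chains contain no flat level.

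Take an active block $j$ in such a chain, as provided by Claim B.2. If it makes no regression step, one of its learners has $\hat\sigma>w_j/\sqrt d$. Let $i\in\{j,j+k\}$ be the index of that learner's level. Then $\sigma>w_j/(2\sqrt d)$ and $v_t\le2\sigma$. Claim B.2 gives $g_i\le6w_j$, so
$$x_{i+1}-x_{i-1}\le\frac{w_j}{8\sqrt d}\le\frac\sigma4 .$$
Clipping can only shrink this difference. Let $\tilde x_{i\pm1}$ be the clipped values, which are the quantiles of $G_t$ at levels $\tau_i\pm\gamma$.

The interval $[\tilde x_{i-1}-\sigma/8,\ \tilde x_{i+1}+\sigma/8]$ has length at most $\sigma/2$. By Lemma C.1, $\theta^\top Z_t$ falls outside it with $\pi_t$-probability at least $1/2$. Outside it $e_t\ge\gamma\sigma/8$, because $G_t\ge\tau_i+\gamma$ to the right of $\tilde x_{i+1}$ and $G_t<\tau_i-\gamma$ to the left of $\tilde x_{i-1}$. Thus $a_t\ge\gamma/32$, and the block progresses.

If there are $n$ update rounds, we have shown that $nk/2\le JP$. By (3) and (8),
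$$n\le6\Lambda P\le\frac{6c'd\Lambda^{5/2}\sqrt N}h\le\frac{6c'}{\sqrt{c_1}}\,N<N$$
once $c_1>36c'^2$. ∎

### B.3. Proof of Theorem 5.2

Let $\Delta_t^0$ and $E_t^0$ be the coverage gap and cumulative deviation of the unguarded thresholds $q_t^0$. Say that a copy *succeeds* if the conclusions of Theorem 5.1 hold for it. A successful copy $r$ is always valid. It certifies all but at most $N_r$ rounds, counting those before its start, and its gap on certified rounds is at most $\varepsilon_r+L\rho_r=2\varepsilon_r$.

*The high-probability statement.* All copies succeed with probability at least $1-\delta/2$. In that case $\Delta_t^0\ge0$ for all $t$, and $\#\{t:\Delta_t^0>2\varepsilon_r\}\le N_r$ for all $r$. Taking the smallest $r$ with $2\varepsilon_r\le\varepsilon$ gives the stated count. Grouping the rounds by the size of $\Delta_t^0$ gives $\sum_{t\le T}\Delta_t^0\le H_T$.

The sequence $E_t^0+\sum_{s\le t}\Delta_s^0$ is a martingale whose increments have conditional range at most $1$. By Lemma C.3, its absolute value exceeds $\sqrt{t\log(8t^2/\delta)}$ with probability at most $\delta/(4t^2)$. So with total probability at least $1-\delta$, all copies succeed and $|E_t^0|\le B_t/3$ for every $t$. On this event the guard never acts.

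*The almost sure statement.* By Borel–Cantelli, all copies from some random index $r_0$ on succeed. Each of them eventually certifies every round. Hence after a random time $t_0$ the selected copy is successful, and its index tends to infinity. This gives $\Delta_t^0\to0$ and $\sum_{s\le t}|\Delta_s^0|\le t_0+H_t$. A second application of Borel–Cantelli gives $|E_t^0|\le B_t/2$ for all large $t$.

The difference $K_t=E_t-E_t^0$ changes only when the guard acts. If it acts at a large time $t$, then $|K_{t-1}|>B_t/2\ge1$, and $K$ either stays fixed or moves one unit toward zero. So $|K_t|$ is eventually nonincreasing. Since $B_t\to\infty$, the guard acts only finitely often, and $\Delta_t\to0$. ∎

### B.4. Proof of Theorem 5.3

We construct a direction that looks random to the learner but points along its estimation error.

Let $p=d-1$ and $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Before normalization, take
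$$Z_t=(X_t,1),\qquad S_t=\vartheta^\top X_t+\xi_t,$$
where $X_t$ is a unit vector in $\mathbb R^p$ and the innovations $\xi_t$ are standard normal. If $\|\vartheta\|\le10\sqrt p$, the normalized process lies in $\mathcal P$ for any predictable choice of the $X_t$. Draw $\vartheta\sim N(0,I)$, so that this norm bound holds with probability at least $0.99$.

In the *null* process the $X_t$ are i.i.d. uniform on the sphere. Fix a horizon $T$ and a time $t\le T$. The posterior of $\vartheta$ after $t-1$ rounds is $N(\hat\vartheta,\Sigma)$, with $\Sigma^{-1}=I+\sum_{s<t}X_sX_s^\top$. The *alternative* process differs only in that
$$X_t=g/\|g\|,\qquad g=\Sigma^{-1/2}(\vartheta-\hat\vartheta).$$
Given the first $t-1$ rounds, $g$ is standard normal and $X_t$ is uniform. After averaging over $\vartheta$, the joint law of the history, $X_t$ and $q_t$ is therefore the same under both processes.

Under the alternative, $(\vartheta-\hat\vartheta)^\top X_t=g^\top\Sigma^{1/2}g/\|g\|$. Since $\operatorname{tr}\Sigma^{-1}\le p+T$, Jensen's inequality gives $\operatorname{tr}\Sigma^{1/2}\ge p^{3/2}/\sqrt{p+T}$. For nonnegative weights $\lambda_i$ summing to one,
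$$\mathbb P\Big(\sum_i\lambda_ig_i^2\le\frac1{400}\Big)\le e^{1/2}\prod_i(1+400\lambda_i)^{-1/2}\le\frac{\sqrt e}{20}.$$
Also $\mathbb P(\|g\|>4\sqrt p)\le1/16$. So with probability at least $0.85$,
$$(\vartheta-\hat\vartheta)^\top X_t\ge u:=\frac p{1600\sqrt{p+T}}.$$
The validity assumption gives $q_t\ge\vartheta^\top X_t+z$ with probability at least $0.495$. The event $A=\{q_t\ge\hat\vartheta^\top X_t+z+u\}$ thus has probability at least $0.34$ under the alternative, and hence also under the null.

Under the null, $(\vartheta-\hat\vartheta)^\top X_t$ is a centered Gaussian given the history, $X_t$ and $q_t$. So with probability at least $0.17-0.01$, we have both $\|\vartheta\|\le10\sqrt p$ and $\Delta_t\ge\Phi(z+u)-\Phi(z)$. Summing over $t$, some admissible $\vartheta$ produces at least $0.16\,T$ such rounds in expectation.

Finally, take $T=\lfloor cp^2/\varepsilon^2\rfloor$. For small $\varepsilon$ we have $T\ge p$, so $u\ge\varepsilon/(1600\sqrt{2c})$. If $c$ and then $\varepsilon$ are small enough in terms of $\alpha$, this gives $\Phi(z+u)-\Phi(z)>\varepsilon$. ∎

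### B.5. Proof of Proposition 5.4

Let $\vartheta,U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Put $x_t=100^{-t}$, $Z_t=(1,x_t)/\sqrt2$ and $S_t=(\vartheta+x_tU_t)/2$. For fixed $\vartheta$ this process is well-specified, with $\theta(\tau)=(\vartheta,\tau)/\sqrt2$.

Given the first $t-1$ scores, $\vartheta$ is uniform on an interval of length at least $\min\{1-\vartheta,\min_{s<t}x_sU_s\}$. By a union bound, this length is below $10x_t$ with probability at most $0.11$. If $x_t\ge2\rho$, an acceptable $q_t$ confines $\vartheta$ to an observed interval of length $\varepsilon x_t+2\rho\le2x_t$. This has probability at most $0.11+0.2<1/3$. Sum over these $t$, and choose a value of $\vartheta$ that is at least as bad as the average. ∎

### B.6. Proof of Theorem 6.2

If $\eta=1/16$, the bound is trivial. Otherwise let $e_t(x)=\int_{Q_t(\tau)}^x(F_t(u)-\tau)\,du\ge0$ and $a_t=\mathbb E_{\pi_t}e_t(\theta^\top Z_t)/v_t$. Taking expectations in Claim B.1 gives
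$$\mathbb E\sum_{t\le T}a_t\le C\sqrt{dT\log(LT)}.$$
It remains to show that $|\Delta_t|\le32a_t+\eta+1/T$.

First suppose $v_t=\hat\sigma_t$. The derivative of $e_t$ at $q_t$ is $\Delta_t$, so $e_t(x)\ge(\Delta_t(x-q_t))_+$. By Lemma C.1, $\theta^\top Z_t$ has density at most $1/\sigma_t$, which gives $\mathbb E_{\pi_t}|\theta^\top Z_t-\mu_t|\ge\sigma_t/4$. The positive and negative parts of $\theta^\top Z_t-q_t$ therefore each have mean at least $\sigma_t/8-\eta\sigma_t\ge v_t/32$. Hence $a_t\ge|\Delta_t|/32$.

Otherwise $v_t=1/(LT)$. The Lipschitz condition gives $e_t(q_t)\ge\Delta_t^2/(2L)$. By Jensen's inequality,
$$a_t+\eta\ge\frac{e_t(q_t)}{v_t}\ge\frac{T\Delta_t^2}2\ge|\Delta_t|-\frac1{2T}.\qquad∎$$

### B.7. Proof of Theorem 6.3

Let $U_-,U_0,U_+$ be the uniform laws on $[-2,-1]$, $[-1,1]$ and $[1,2]$, and let $c=\min\{\alpha,1-\alpha\}/2$. For $s\in\{-1,1\}$ define
$$P_0=(1-\alpha)U_-+\alpha U_+,\qquad P_s=P_0+c\,(U_0-U_{-s}).$$
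Let $\Gamma_s$ be the unit-variance normal law whose $(1-\alpha)$-quantile is $s$. Given $s$ and a sequence $b_t\in\{0,1\}$, draw the scores independently from
$$(1-2^{-t})P_{b_ts}+2^{-t}\,\Gamma_s .$$
Each of these laws has a positive density bounded by $1$, and its $(1-\alpha)$-quantile is $s$.

Call $q_t$ *wrong for $+1$* if $q_t\le0$, and *wrong for $-1$* otherwise. If $b_t=1$ and $q_t$ is wrong for $s$, then $|\Delta_t|\ge(1-2^{-t})c/2$.

Now draw the $b_t$ independently, with $\mathbb P(b_t=1)=1/t$. After averaging over $b$, the two signs give product laws for the scores. Their $t$-th factors are mutually absolutely continuous, with squared Hellinger distance $O(t^{-2}+2^{-t})$. By Kakutani's theorem, the product laws are equivalent.

Let $A_s$ be the event that $\sum1/t$ diverges over the rounds that are wrong for $s$. These two events depend only on the scores and the seed, and at least one always occurs. By equivalence, for some $s$ the event $A_s$ has positive probability under sign $s$.

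Since $b_t$ is independent of $q_t$ and of all earlier rounds, Lévy's conditional Borel–Cantelli lemma applies. It shows that almost surely on $A_s$, infinitely many wrong rounds have $b_t=1$. By Fubini's theorem, some fixed sequence $b$ gives $\limsup_t|\Delta_t|\ge c/2$ with positive probability. ∎

## C. Auxiliary results

We use the following known results.

**Lemma C.1** (Lovász & Vempala, 2007, Section 5). *Linear images of log-concave laws are log-concave. A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, and $\mathbb P(|\xi|>x)\le e^{1-x}$ for $x\ge0$.*

**Lemma C.2** (Lovász & Vempala, 2006). *Let $H$ be convex and $K$-Lipschitz on the unit ball of $\mathbb R^d$, with $K\ge2$. One can sample within total variation distance $\zeta$ of the density proportional to $e^{-H}$ on the ball, using $\mathrm{poly}(d,\log K,\log(1/\zeta))$ evaluations of $H$ and arithmetic operations.*

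**Lemma C.3** (maximal Azuma–Hoeffding inequality). *Let $\xi_t$ be martingale differences that lie in predictable intervals of lengths $l_t$, where $\sum_tl_t^2\le A$ almost surely. Then for $x>0$,*
$$\mathbb P\Big(\sup_n\sum_{t\le n}\xi_t>x\Big)\le e^{-2x^2/A}.$$

**Lemma C.4** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $W_t\in\mathbb R^d$ be predictable, and let $\xi_t$ be adapted, conditionally centered and conditionally $s$-sub-Gaussian. Let $V_n=V_0+\sum_{t\le n}W_tW_t^\top$ for a fixed $V_0\succ0$. With probability at least $1-\delta$, for all $n$,*
$$\Big\|\sum_{t\le n}W_t\xi_t\Big\|_{V_n^{-1}}^2\le s^2\Big(\log\frac{\det V_n}{\det V_0}+2\log\frac1\delta\Big).$$
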